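\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}

\title[Separable effects in multi-arm trials]{Sample Size and Design for Separable Effects in Multi-Arm Trials with Time-Varying Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Separable effects concern a combination of treatment components that nobody in the trial received. We study how many patients are needed to predict the risk under such a combination from a trial with $m$ arms, in the worst case over arbitrarily long histories of finite-valued covariates and competing events. We assume randomization, no censoring, the dismissible component conditions, and that every arm has probability at least $\rho/m$ given the complete history. When the weights are known, $\exp(220\rho^{1-m})$ patients per arm always suffice for accuracy $0.1$ with probability $0.9$. For a parallel-arm trial in which each arm supplies one component, this bound is sharp in two senses. The logarithm of the required sample size has exact order $\rho^{1-m}$ as $\rho\to0$, and its iterated logarithm is $m\log(1/\rho)+o(m)$ for every fixed $\rho<1$. The sample size is thus doubly exponential in the number of arms. This cannot happen with binary components. For an arbitrary design, a linear program gives the exponent of the optimal convergence rate in the limit of weak overlap. With known weights, root-$n$ estimation is possible at every level of overlap if and only if the value of this program is at least $1/2$.
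\end{abstract}

\maketitle

\section{Introduction}

A separable effect compares treatments that differ in one component, and usually one of these treatments has never been given. For example, suppose that a trial compares three regimens in patients who can die of three causes. Each regimen controls one cause well, keeping its hazard at $0.01$ per year, while the other two hazards are $0.10$. The investigators want to know what would happen under a new regimen that combines the best component of each. The all-cause hazard is $0.21$ in every arm, and it would be $0.03$ under the new regimen. Hence $1.5\%$ of the trial participants survive 20 years, but $55\%$ would do so under the new regimen. Much of the prediction concerns patients whom the trial hardly contains.

In this example a survival probability $u$ in the trial becomes $u^{1/7}$ under the new regimen. The number $1/7$ also measures the overlap between the arms: given the time and cause of death, each arm retains at least $1/7$ of its randomization probability. One might therefore expect the exponent to be comparable to the overlap in general. We show that this is true for binary components. It fails badly when components have three or more levels and time-varying covariates are present.

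Stensrud et al.\ \cite{S} introduced separable effects for competing events, building on Robins and Richardson \cite{RR} and Didelez \cite{Di}. They identified these effects from two of the four arms of a factorial trial, under their dismissible component conditions. Later work allows time-varying covariates \cite{S2} and more than two components \cite{S2,De,De2}. Efficient or multiply robust estimators are available with baseline covariates \cite{MS} and, for related mediation formulas, with a fixed number of visits \cite{DWR,OHN}. These results do not say how the precision behaves as the history becomes richer. The weights are products with one factor for each visit, so the elementary bound on their size grows exponentially with the number of visits.

A second line of work asks which collections of experiments identify an untried intervention \cite{LCB,BH}. In our setting this is easy: under the dismissible component conditions and positivity, it is enough that each level of the new regimen occurs in some arm. Yet designs that are equivalent for identification turn out to differ enormously in the sample size they need.

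Here we give bounds that are uniform in the number of visits and covariates. Suppose that each of $m$ arms retains at least a fraction $\rho$ of its randomization probability, given the complete history. Let $\Theta$ be the best exponent such that events of probability $u$ in the trial have probability $O(u^\Theta)$ under the new regimen. This exponent determines the optimal rate of estimation. We prove the following.
\begin{enumerate}[(i)]
\item Every design has $\Theta\ge\rho^{m-1}/21$.
\item If each of $m$ parallel arms supplies one component, then $\Theta$ has exact order $\rho^{m-1}$ for fixed $m$, and $\Theta^{1/m}\to\rho$ for fixed $\rho$. The worst-case sample size is therefore doubly exponential in $m$, even if $\rho=0.99$ and the weights are known.
\item For every design, $\Theta$ converges as $\rho\to0$ to the value $\theta_0$ of an explicit linear program. With binary components and $\theta_0<1$, the difference $\Theta-\theta_0$ has order $\rho$.
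\end{enumerate}
Laws assembled from the conditional distributions of other laws also arise in decision theory \cite{ES}. The existence of some positive exponent in problems of this kind is the subject of the classical reverse H\"older inequalities for exponential martingales \cite{Ka}, and our proof of (i) uses Burkholder's method of special concave functions \cite{Bu}. To our knowledge, the dependence on the number of arms and on the design is new.

Section \ref{sec:data} introduces the data, and Section \ref{sec:design} the decomposition and the designs. Section \ref{sec:def} defines $\Theta$, and Section \ref{sec:main} states the main results. Section \ref{sec:est} translates them into rates and sample sizes, and Section \ref{sec:disc} discusses their scope. The proofs are in the appendices.

\section{Observed data structure}\label{sec:data}

A trial randomly assigns $n$ independent individuals to each of the arms $A\in\{1,\dots,m\}$, where $m\ge2$. There is full adherence and no loss to follow-up. We list all measurements on an individual in temporal order as $X=(X_1,\dots,X_J)$. The list starts with baseline covariates and continues, interval by interval, with indicators of the competing events, of the event of interest, and of time-varying covariates. After a terminal event the remaining variables take a fixed value. Each $X_j$ has finitely many possible values. Neither the number of values nor $J$ is restricted. We write $\bar X_j=(X_1,\dots,X_j)$, and we let the binary function $Y=Y(X)$ indicate the event of interest by the end of follow-up.

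Let $P_a$ be the law of $X$ in arm $a$, and let $P=m^{-1}\sum_aP_a$ be the pooled law. Lower-case letters denote mass functions. On the support of $P$, put
\[
r_a(x)=\frac{p_a(x)}{p(x)}=m\Pr(A=a\mid X=x).
\]
The $r_a$ average to one. The trial has \emph{overlap} $\rho\in(0,1]$ if
\begin{equation}\label{eq:overlap}
r_a(x)\ge\rho\quad\text{for every arm $a$ and every $x$ with }p(x)>0 .
\end{equation}
This is a quantitative form of positivity, imposed on the complete history. It implies that all arms have the same support.

\section{Decomposition of treatment and trial designs}\label{sec:design}

The treatment has components $c=1,\dots,q$, each with finitely many levels. Let $X^\ell$ be the counterfactual history when the components are set to $\ell=(\ell_1,\dots,\ell_q)$. Arm $a$ assigns the combination $\ell(a)$, so that $P_a$ is the law of $X^{\ell(a)}$ by randomization and consistency. The \emph{target} is a combination $\ell^*$ such that, for each $c$, some arm has $\ell_c(a)=\ell_c^*$. We consider only levels that occur in some arm. A \emph{design} $\D$ consists of the arms and the target.

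\subsection*{Dismissible component conditions}
For each $j$ there is a component $c(j)$ such that the conditional law of $X_j^\ell$, given the past, depends on $\ell$ only through $\ell_{c(j)}$. That is, for some conditional mass functions $f_j$,
\begin{equation}\label{eq:g}
\Pr(X^\ell=x)=\prod_{j=1}^Jf_j(x_j\mid\bar x_{j-1};\ell_{c(j)}).
\end{equation}
We say that $X_j$ belongs to component $c(j)$. For baseline covariates, $f_j$ does not depend on the level. With two binary components these are conditions $\Delta1$ and $\Delta2$ of \cite{S}, or their time-varying versions in \cite{S2}.

Let $P_*$ be the law \eqref{eq:g} at $\ell=\ell^*$. Each of its factors is an observed conditional distribution in some arm, so \eqref{eq:g} is a g-formula. Under \eqref{eq:overlap} it identifies the risk
\[
\nu=P_*(Y=1).
\]
Separable effects are contrasts of such risks. We will use two families of designs as examples.

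\subsection{Parallel arms}
In the \emph{parallel design} $\D_m$ there are $m$ components. Arm $a$ sets all of them to level $a$, as happens when the arms are different doses or drugs that have not been decomposed. The target is $\ell^*=(1,2,\dots,m)$, so each arm supplies one component. The design $\D_2$ is that of \cite{S}, and the example in the introduction is $\D_3$.

\subsection{An add-on trial}
There are $d+1$ binary components: a backbone therapy and $d$ add-ons. One arm receives placebo. Each of the other $d$ arms receives the backbone and one add-on. The target is the backbone with all the add-ons.

\section{Definition of the extrapolation exponent}\label{sec:def}

A \emph{trial law} for $\D$ is any choice of $J$, of the finite state spaces, of the labels $c(j)$ and of the functions $f_j$. Nothing would change if the components had to follow a fixed order within each interval, because constant variables can always be inserted.

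The \emph{extrapolation exponent} $\Theta(\D,\rho)$ is the supremum of those $\theta\in[0,1]$ for which there is a constant $C$ such that
\begin{equation}\label{eq:theta}
P_*(E)\le C\,P(E)^\theta
\end{equation}
for every trial law with overlap $\rho$ and every event $E$. The constant may depend on $\D$, $\rho$ and $\theta$, but not on $J$ or the trial law.

The exponent describes the tails of the weight $W=p_*/p$. Writing $\E_*$ for expectation under $P_*$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
P_*(E)\le(\E_*W^\gamma)^{1/(1+\gamma)}P(E)^{\gamma/(1+\gamma)},\qquad\gamma>0 .
\end{equation}

\section{The extrapolation exponent of a design}\label{sec:main}

\subsection{A bound for every design}
Our first result allows the arm that supplies $X_j$ to depend on the past. A \emph{splice} of laws $P_1,\dots,P_m$ with a common support is a law of the form
\[
p_\alpha(x)=\prod_{j=1}^Jp_{\alpha_j(\bar x_{j-1})}(x_j\mid\bar x_{j-1}),
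\]
where the functions $\alpha_j$ take values in $\{1,\dots,m\}$. By induction on $j$, a splice has the same support as the arms. The law $P_*$ is a splice.

\begin{theorem}\label{th:general}
Suppose that $\prod_{a=1}^mr_a\ge\eta>0$ on the support of $P$. Then every splice satisfies
\[
\E_\alpha\big[(p_\alpha/p)^{\eta/20}\big]\le2
\qquad\text{and}\qquad
P_\alpha(E)\le2P(E)^{\eta/21}\quad\text{for all }E .
\]
Under overlap $\rho$ one can take $\eta=\rho^{m-1}$. In particular, $\Theta(\D,\rho)\ge\rho^{m-1}/21$ for every design with $m$ arms.
\end{theorem}

See Appendix \ref{app:general} for the proof. The numerical constants do not depend on $m$ or $J$.

\subsection{Parallel arms attain the bound}
Theorem \ref{th:general} involves the product of the treatment probabilities, whereas the example in the introduction suggests their minimum. The product is correct.

\begin{theorem}\label{th:parallel}
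In each of the following cases, and for every integer $T\ge1$, the design $\D_m$ has a trial law with overlap $\rho$ and an event $E$ such that
\begin{equation}\label{eq:bad}
P(E)\le e^{-T}\qquad\text{and}\qquad P_*(E)\ge e^{-\lambda T}.
\end{equation}
\begin{enumerate}[(a)]
\item $m\ge2$ and $\rho\in(0,1]$ are arbitrary, and $\lambda=C_m\rho^{m-1}$, where $C_m$ depends only on $m$.
\item $0<\rho<\rho'<1$ are fixed, $m$ is sufficiently large, and $\lambda=(\rho')^m$.
\end{enumerate}
Consequently,
\[
\frac{\rho^{m-1}}{21}\le\Theta(\D_m,\rho)\le C_m\rho^{m-1}
\qquad\text{and}\qquad
\lim_{m\to\infty}\Theta(\D_m,\rho)^{1/m}=\rho .
\]
Part (a) also holds for a design with $m$ arms in which no component has more than three levels.
\end{theorem}

See Appendix \ref{app:parallel} for the proof. For fixed $m$ and $\rho$, the constructions use $O(T)$ variables. Thus $O(\log n)$ visits are enough to make $E$ too rare to be seen in the trial.

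\subsection{Intuition for Theorem \ref{th:parallel}}
Think of an observer who updates the probabilities of the arms as a history unfolds. The weight grows when different variables give evidence for different arms. Occasionally a variable gives strong evidence against the arm that supplies it, and pushes the probability of that arm close to the bound in \eqref{eq:overlap}. Under the target this has probability of order $\rho$. With two arms, little further evidence can then be produced without a substantial risk of reaching the bound.

With three arms, the remaining two can continue to produce evidence against each other while the discredited arm imitates the target. Its probability then recovers. The process is stuck only when $m-1$ arms are discredited at nearly the same time, which has probability of order $\rho^{m-1}$. The recovery uses three different conditional distributions for a single variable, and binary components do not permit this.

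\subsection{Designs that withstand weak overlap}
Attach a number $u_{c,l}\ge0$ to each level $l$ of each component $c$, and define
\begin{equation}\label{eq:lp}
\theta_0(\D)=\min\Big\{\sum_cu_{c,\ell_c^*}\ :\ \sum_cu_{c,\ell_c(a)}=1\text{ for every arm }a\Big\}.
\end{equation}
If $u_{c,l}$ is read as the constant hazard of cause $c$ at level $l$, then $\theta_0$ is the smallest all-cause hazard that the target can have when every arm has all-cause hazard one. Taking $u_{1,l}=1$ for all $l$, and all other entries zero, shows that $\theta_0\in[0,1]$.

\begin{theorem}\label{th:design}
For every design with $m$ arms and $q$ components, and every $\rho\in(0,1]$,
\[
\theta_0+(1-\theta_0)\frac{\rho^{m-1}}{21}\ \le\ \Theta(\D,\rho)\ \le\ \theta_0+8q\rho .
\]
If every component has at most two levels, then also
\[
\Theta(\D,\rho)\ge\theta_0+(1-\theta_0)\frac{\rho}{20m^2}.
\]
\end{theorem}

See Appendix \ref{app:design} for the proof. Thus, in the limit of weak overlap, no covariate process has a smaller exponent than a competing events model with constant hazards. We now evaluate \eqref{eq:lp} in several cases.

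\subsubsection*{Parallel arms}
Taking $u_{c,c}=0$ and $u_{c,l}=1/(m-1)$ for $l\ne c$ gives $\theta_0=0$.

\subsubsection*{Two components}
Form the bipartite graph whose vertices are the levels of the two components and whose edges are the arms. If a path joins the two target levels, the constraints along the path force $\theta_0=1$. Otherwise $\theta_0=0$. To see this, take the connected part that contains the first target level, and set $u=0$ on its levels of the first component and $u=1$ on its levels of the second. Do the reverse elsewhere.

\subsubsection*{The add-on trial}
Write $t_c$ and $s_c$ for the hazard when component $c$ is given and withheld, with $c=0$ for the backbone. Put $S=\sum_{i\ge1}s_i$. The constraints are $s_0+S=1$ and $t_0+t_i+S-s_i=1$. Summing over $i$ gives $dt_0+\sum_{i\ge1}t_i\ge1$, so $\theta_0\ge1/d$. Equality holds for $t_0=s_i=1/d$ and $s_0=t_i=0$. Hence $\theta_0=1/d$.

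\subsubsection*{All targets at once}
Call a function of $\ell$ additive if it has the form $\phi(\ell)=\sum_c\phi_c(\ell_c)$. If the only additive function vanishing on all arms is zero, then every target has $\theta_0=1$. Otherwise, scale such a function so that $\min\phi=-1$, and put $u_{c,l}=\phi_c(l)-\min\phi_c$. A target that minimizes $\phi$ then has $\theta_0=0$. So a set of arms that is too small to estimate an additive model always leaves some target with $\theta_0=0$.

\section{Estimation of separable effects}\label{sec:est}

\subsection{Weighted and g-formula estimators}
We consider analogues of the two kinds of estimator in \cite{S}. The weighted estimator with known weights is
\[
\hat\nu_W=\frac1{mn}\sum_{i=1}^{mn}W_iY_i .
\]
The g-formula estimator $\hat\nu_g$ substitutes fitted conditional mass functions $\hat f_j$ into \eqref{eq:g}. Let $\hat P_a$ be the resulting law for arm $a$. We measure its error by the Hellinger distance, defined by $H^2(P_a,\hat P_a)=1-\sum_x\{p_a(x)\hat p_a(x)\}^{1/2}$.

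\begin{theorem}\label{th:rate}
Fix $\D$ and $\rho$, and write $\Theta=\Theta(\D,\rho)$.
\begin{enumerate}[(a)]
\item Let $0<\theta<\Theta$ and $\theta\le1/2$. There is $C=C(\D,\rho,\theta)$ such that, for every trial law with overlap $\rho$ and every fit,
\[
\E|\hat\nu_W-\nu|\le Cn^{-\theta},\qquad
|\hat\nu_g-\nu|\le C\max_aH(P_a,\hat P_a)^{2\theta}.
\]
\item Let $\Theta<\theta\le1$. For infinitely many $n$ there are two trial laws with overlap $\rho$ and the same weight function such that every estimator, under one of these laws, has error at least $n^{-\theta}$ with probability at least $1/4$.
\end{enumerate}
\end{theorem}

See Appendix \ref{app:est} for the proof. The optimal rate exponent is thus $\min(\Theta,1/2)$. The g-formula estimator attains this exponent, without known weights, in any model whose arms can be fitted at Hellinger rate $n^{-1/2}$. The lower bound holds even when only two candidate laws remain. Combining Theorems \ref{th:design} and \ref{th:rate} gives a criterion that can be checked before the trial is run.

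\begin{corollary}\label{cor:rootn}
With known weights, $\nu$ can be estimated at rate $n^{-1/2}$, uniformly over trial laws with overlap $\rho$, for every $\rho>0$ if and only if $\theta_0(\D)\ge1/2$.
\end{corollary}

For example, the add-on trial has this property with two add-ons. With $d\ge3$ add-ons, its optimal rate exponent tends to $1/d$ as $\rho\to0$.

\subsection{The required sample size}
Let $N(\D,\rho)$ be the smallest $n$ for which some estimator, allowed to use the true weight function, has error at most $0.1$ with probability at least $0.9$ under every trial law with overlap $\rho$.

\begin{corollary}\label{cor:size}
Every design with $m$ arms satisfies $\log N(\D,\rho)\le220\rho^{1-m}$. If all components are binary, then $\log N(\D,\rho)\le220m^2/\rho$. For the parallel design, $\log N(\D_m,\rho)$ has exact order $\rho^{1-m}$ as $\rho\to0$ with $m$ fixed, and
\[
\lim_{m\to\infty}\frac{\log\log N(\D_m,\rho)}{m}=\log\frac1\rho
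\qquad\text{for every }\rho\in(0,1).
\]
\end{corollary}

\section{Discussion}\label{sec:disc}

The dismissible component conditions justify combining conditional distributions from different arms, and they become more plausible when more covariates are measured. We have quantified the statistical cost of this combination when the history is arbitrarily rich. Under overlap the rate is always polynomial in $n$, but its exponent can be exponentially small in the number of arms. Good overlap between the observed arms is therefore not, by itself, evidence that a trial can support a prediction about a new combination.

The design offers two kinds of protection. Binary components keep the exponent at least of order $\rho/m^2$. A positive value of \eqref{eq:lp} keeps it away from zero at every level of overlap, although the constants still deteriorate as $\rho$ decreases. Theorem \ref{th:general} also covers other problems that lead to splices. One is the evaluation of a dose-switching rule from a trial of fixed doses, when earlier doses act only through the measured history.

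These are worst-case results, and a particular trial may be much easier. The lower bounds on estimation use covariates that are affected by the components and predict the outcome. Such covariates are allowed in \cite{S2}, but not in the baseline-covariate setting of \cite{S}. Condition \eqref{eq:overlap} is restrictive for long histories, as strict overlap is for many baseline covariates \cite{DA}. This limits the reach of the upper bounds, while the lower bounds hold in spite of it. We have not treated censoring, and the constant $C_m$ from our proof is large. We have also not found the exact order of $\Theta-\theta_0$ for every design. When $\theta_0<1$ it lies between $\rho^{m-1}$ and $\rho$, and both extremes occur.

\appendix

\section{Proof of the bound for every design}\label{app:general}

Let $\Delta=\{r\in(0,\infty)^m:\sum_ar_a=m\}$, and put $g(r)=\prod_ar_a^{-1}$. The inequality of arithmetic and geometric means gives $g\ge1$ on $\Delta$.

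\begin{lemma}\label{lem:concave}
If $0<\gamma\le1$ and $0<B\gamma\le1/10$, then for every $a$ the function
\[
F_a(r)=r_a^{1+\gamma}g(r)^\gamma\{B-g(r)\}
\]
is concave on $\Delta$.
\end{lemma}

\begin{proof}
Put $\Phi=r_ag=\prod_{b\ne a}r_b^{-1}$, so that $F_a=Br_a\Phi^\gamma-\Phi^{1+\gamma}$. Take a direction $v$ with $\sum_bv_b=0$, and define
\[
\sigma_b=\frac{v_b}{r_b},\qquad s=\sum_{b\ne a}\sigma_b,\qquad t=\sum_{b\ne a}\sigma_b^2,\qquad
d=\Big\{\sum_{b\ne a}(r_b-1)^2\Big\}^{1/2}.
\]
In this direction, for any power $\beta$, we have $(\Phi^\beta)'=-\beta s\Phi^\beta$ and $(\Phi^\beta)''=(\beta^2s^2+\beta t)\Phi^\beta$. Since $v_a=-\sum_{b\ne a}r_b\sigma_b$,
\[
\frac{F_a''}{\Phi^{1+\gamma}}
=B\gamma\Big\{\frac{2s\sum_{b\ne a}r_b\sigma_b}{\Phi}+\frac{\gamma s^2+t}{g}\Big\}
-(1+\gamma)\{(1+\gamma)s^2+t\}.
\]
By the Cauchy--Schwarz inequality,
\[
2s\sum_{b\ne a}r_b\sigma_b\le2s^2+2|s|d\sqrt t\le(2+d)(s^2+t).
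\]
Therefore
\begin{equation}\label{eq:hess}
\frac{F_a''}{\Phi^{1+\gamma}}\le(s^2+t)\Big[B\gamma\Big\{\frac{2+d}{\Phi}+1\Big\}-1\Big].
\end{equation}
For $x>-1$ we have $\log(1+x)\le x-x^2/\{2(1+|x|)\}$. Apply this to $x=r_b-1$ for $b\ne a$. These numbers have absolute value at most $d$, and their sum is $1-r_a\le1$. Hence
\[
\log\frac1\Phi\le1-\frac{d^2}{2(1+d)}\le\frac32-\frac d2 .
\]
As $2+d\le2e^{d/2}$, we get $(2+d)/\Phi\le2e^{3/2}<9$. So the right side of \eqref{eq:hess} is at most zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:general}]
Necessarily $\eta\le1$. Take $\gamma=\eta/20$ and $B=2/\eta$. Define
\[
r_{a,j}=\frac{p_a(\bar X_j)}{p(\bar X_j)},\qquad W_j=\frac{p_\alpha(\bar X_j)}{p(\bar X_j)} .
\]
Under $P$, the vector $r_{\cdot,j}$ is a martingale in $\Delta$ that starts at $(1,\dots,1)$. Let
\[
M_j=W_j^{1+\gamma}g(r_{\cdot,j})^\gamma\{B-g(r_{\cdot,j})\}.
\]
Fix $\bar X_{j-1}$, and put $a=\alpha_j(\bar X_{j-1})$ and $\kappa=W_{j-1}/r_{a,j-1}$. The splice and arm $a$ use the same conditional law for $X_j$, so $W_j=\kappa r_{a,j}$. It follows that
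\[
M_{j-1}=\kappa^{1+\gamma}F_a(r_{\cdot,j-1}),\qquad M_j=\kappa^{1+\gamma}F_a(r_{\cdot,j}).
\]
By Lemma \ref{lem:concave} and Jensen's inequality, $M$ is a supermartingale under $P$. At time $J$ we have $1\le g\le B/2$, and therefore
\[
\frac B2\,\E_PW_J^{1+\gamma}\le\E_PM_J\le M_0=B-1 .
\]
This proves $\E_\alpha W_J^\gamma\le2$. The bound for events follows as in \eqref{eq:holder}, because $\gamma/(1+\gamma)\ge\eta/21$. Finally, the largest $r_a$ is at least one, so \eqref{eq:overlap} gives $\prod_ar_a\ge\rho^{m-1}$.
\end{proof}

\section{Proof of sharpness for parallel arms}\label{app:parallel}

In $\D_m$ the conditional law of a variable may be chosen freely in each arm. If the variable belongs to component $a$, the target uses the law chosen for arm $a$. The component may itself be selected according to the past: list one variable for each component, and make all but the selected one constant. When a construction \emph{stops}, all later variables are constant.

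\subsection{A fixed number of arms}
Put $\kappa=32^{-m}/20$, $\eta=\rho/\kappa$, and
\[
L=\lceil\log_{1.5}(1/\eta)\rceil,\qquad\lambda_0=3\cdot2^{m-2}\kappa^{-m}\eta^{m-1}.
\]
Identical arms satisfy \eqref{eq:bad} with $\lambda=1$. After enlarging $C_m$, we may therefore assume that $\rho$ is so small that $L\ge54m$ and $4\lambda_0L\le1$.

\subsubsection*{The construction}
The history consists of rounds. At the start of a round, let $v_b$ be the probability of the current history in arm $b$, divided by the largest such probability. Choose distinct arms $a_1$ and $a_2$, where $a_2$ has the largest value of $v$ and $a_1$ the second largest.

The round has steps $i=1,2$. Step $i$ is a binary variable that belongs to component $a_i$. In arm $b$ it signals an \emph{alarm} with probability
\[
\begin{cases}
\frac1{10}\min(1,\eta/v_b)&\text{if }b=a_i,\\[2pt]
\frac12&\text{if }b\ne a_i\text{ and }v_b>\frac12,\\[2pt]
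\frac1{10}&\text{if }b\ne a_i\text{ and }v_b\le\frac12 .
\end{cases}
\]
Both steps use the values of $v$ from the start of the round. An alarm at step $i$ ends the round, and we say that arm $a_i$ is \emph{hit}.

Let $\tau_t$ be the round of the $(m-1)$th most recent alarm before round $t$, with $\tau_t=-\infty$ if there have been fewer alarms. The construction stops after round $t$ if this round has an alarm and $t-\tau_t\le L$. In particular, any $L$ consecutive rounds contain at most $m$ alarms.

\subsubsection*{Overlap}
Consider a round without an alarm. If $v_b>1/2$, the probability of the history in arm $b$ is multiplied by a factor in $[1/4,1/2]$, because $b$ differs from at least one of $a_1$ and $a_2$. If $v_b\le1/2$, the factor lies in $[0.81,1]$. The largest probability is therefore at least halved, and the new values satisfy
\[
v_b'\ge\min(1/4,\,1.6v_b).
\]
In a round with an alarm, $v_b'\ge v_b/20$ for an arm that is not hit, and $v_b'\ge\min(v_b,\eta)/20$ for the arm that is hit.

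Give each round the factor $1.6$ if it has no alarm and $1/20$ otherwise. Any $d$ consecutive rounds contain at most $m(1+d/L)$ alarms. The product of their factors is thus at least
\[
1.6^d\,32^{-m(1+d/L)}\ge32^{-m}\,1.5^d,
\]
since $32^{1/54}<16/15$. Iterating the one-round bounds from the initial value $v_b=1$ shows that, at the end of round $t$,
\begin{equation}\label{eq:recover}
v_b\ge\kappa\min(1,\,\eta\,1.5^{\,t-t_b}),
\end{equation}
where $t_b$ is the last round in which $b$ was hit, or $-\infty$ if there is none. This includes the round in which the construction stops. Hence $r_b\ge v_b\ge\kappa\eta=\rho$.

\subsubsection*{The target rarely stops}
At the start of round $t$, at most $m-2$ arms have been hit after round $\tau_t$. Applying \eqref{eq:recover} to two other arms gives $v_{a_1}\ge\kappa\min(1,\eta\,1.5^{\,t-1-\tau_t})$. Under $P_*$, the conditional probability of an alarm in round $t$ is at most
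\begin{equation}\label{eq:alarm}
\eta/v_{a_1}\le\kappa^{-1}\max\big(\eta,\,1.5^{\,1-(t-\tau_t)}\big).
\end{equation}
If $t-\tau_t>L$, so that an alarm would not stop the construction, this bound equals $\eta/\kappa$. If $d=t-\tau_t\le L$, it equals $1.5^{1-d}/\kappa$.

Let $S_t$ be the probability under $P_*$ of not having stopped by the end of round $t$, with $S_t=1$ for $t\le0$. A stop at round $t$ requires, for some $d\le L$, an alarm at round $t-d$, a further $m-2$ alarms strictly between $t-d$ and $t$, and an alarm at $t$. The first $m-1$ of these do not stop the construction. Successive conditioning and \eqref{eq:alarm} give
\[
S_{t-1}-S_t\le S_{t-L-1}\sum_{d\ge1}\binom{d-1}{m-2}\Big(\frac\eta\kappa\Big)^{m-1}\frac{1.5^{1-d}}{\kappa}
=\lambda_0S_{t-L-1}.
\]
By induction, $S_t\ge(1-2\lambda_0)S_{t-1}$. Indeed, the earlier instances of this inequality give $S_{t-1}\ge(1-2\lambda_0)^LS_{t-L-1}\ge S_{t-L-1}/2$. We conclude that $S_t\ge e^{-4\lambda_0t}$.

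\subsubsection*{The trial stops quickly}
Under $P$, arm $a_2$ has conditional probability at least $1/m$, and in that arm the first step gives an alarm with probability $1/2$. So each round has an alarm with conditional probability at least $1/(2m)$. Alarms in $m$ consecutive rounds force a stop.

Run $m(2m)^mT$ rounds, and let $E$ be the event of no stop. Then
\[
P(E)\le\{1-(2m)^{-m}\}^{(2m)^mT}\le e^{-T},\qquad
P_*(E)\ge\exp\{-4m(2m)^m\lambda_0T\}.
\]
This proves part (a).

Each step uses at most three distinct probabilities. The construction is therefore also possible in the following design. There is one component for each arm $a$ and each subset $S$ of the other arms. This component has the target level in arm $a$, a second level in the arms of $S$, and a third level in the remaining arms.

\subsection{A growing number of arms}
Fix $\rho<\rho'<1$. Choose $\delta>0$ small and then an integer $G$ large, so that
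\[
\sigma=\rho(1+2\delta)<1,\qquad\mu=(e/\delta)^\delta\sigma^{1-\delta},\qquad\mu^{1-1/G}<\rho' .
\]
Form $G$ disjoint groups of $s=\lfloor m/G\rfloor$ arms. In this subsection, $r_b$ denotes $p_b/p$ evaluated at the current history. A group is \emph{fresh} if $r_b=1$ for all its arms.

\subsubsection*{One block}
Select a fresh group, which we call active. A block consists of one binary variable $x_a$ for each active arm $a$, and $x_a$ belongs to component $a$. Let $b_\beta$ be the Bernoulli mass function with mean $\sigma+\beta(1-\sigma)$, and put $\omega(d\beta)=(\delta s+1)\beta^{\delta s}d\beta$ on $[0,1]$. In an active arm $a$, give the block the law
\[
Q_a(x)=b_0(x_a)\int\prod_{i\ne a}b_\beta(x_i)\,\omega(d\beta).
\]
This is a leave-one-out version of the mixture used in universal portfolios \cite{Co}. Under $Q_a$, the variable $x_a$ is independent of the other variables. Under the target, the variables of the block are therefore independent and Bernoulli with mean $\sigma$.

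Put $Z=s^{-1}\sum_aQ_a$, $\Pi(\beta)=\prod_ib_\beta(x_i)$ and $M=\int\Pi\,d\omega$. Since $b_0\ge\sigma b_\beta$, we have $Q_a\ge\sigma M$. Since $b_0=b_\beta-\beta\,\partial_\beta b_\beta$, integration by parts gives
\[
\sum_aQ_a=\int(s\Pi-\beta\Pi')\,d\omega=(s+\delta s+1)M-(\delta s+1)\Pi(1).
\]
Consequently
\begin{equation}\label{eq:active}
\frac{Q_a}{Z}\ge\frac{\sigma s}{s+\delta s+1}.
\end{equation}
As $m\to\infty$, the right side tends to $\sigma/(1+\delta)>\rho$.

Call the block a \emph{reset} if it contains more than $\delta s$ zeros. Under the target, the probability of no reset is at most
\begin{equation}\label{eq:noreset}
\sum_{i\le\delta s}\binom si\sigma^{s-i}\le\mu^s .
\end{equation}
Under each $Q_a$, the expected number of zeros is at most $1+s/(\delta s+2)\le1+1/\delta$. By Markov's inequality, the probability $\zeta$ of a reset under $Z$ tends to zero as $m\to\infty$.

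In an inactive arm $b$, give the block the law
\[
Q_b(x)=\frac{Z(x)}{r_b}\times
\begin{cases}
1&\text{if $x$ is a reset},\\
(r_b-\zeta)/(1-\zeta)&\text{otherwise}.
\end{cases}
\]
This is a positive probability mass function provided that $r_b>\zeta$, which we verify below. The inactive values $r_b$ average to one, because the active group is fresh. It follows that the pooled conditional law $m^{-1}\sum_br_bQ_b$ of the block is $Z$.

After the block, an active arm thus has $r_a'=Q_a/Z$. An inactive arm has $r_b'=1$ after a reset. Otherwise it has $r_b'=(r_b-\zeta)/(1-\zeta)\ge r_b-\zeta$. In particular, inactive fresh groups remain fresh, and a reset makes all inactive groups fresh.

\subsubsection*{Repeating the block}
A \emph{cycle} runs blocks on successive fresh groups until a reset occurs. If $G-1$ blocks pass without a reset, the construction stops. Every cycle starts with at least $G-1$ fresh groups, so this is well defined.

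An arm with $r_b\ne1$ satisfied \eqref{eq:active} when it was last active. Since then it has passed through at most $G-1$ blocks, none of them a reset. For large $m$ we therefore have, by induction over the blocks,
\[
r_b\ge\frac{\sigma s}{s+\delta s+1}-G\zeta\ge\rho>\zeta .
\]

Let $E$ be the event that $T$ cycles are completed. Under $P$, each cycle is completed with conditional probability at most $G\zeta$, which is less than $1/e$ for large $m$. Under $P_*$, by \eqref{eq:noreset}, it is completed with conditional probability at least $1-\mu^{s(G-1)}$. This is at least $\exp\{-(\rho')^m\}$ for large $m$, which proves part (b).

Finally, if \eqref{eq:bad} holds for all $T$, then \eqref{eq:theta} forces $\theta\le\lambda$. The statements about $\Theta$ now follow from Theorem \ref{th:general}.\qed

\section{Proof of the design criterion}\label{app:design}

\subsection{Binary components}
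\begin{lemma}\label{lem:binary}
Suppose that every component has at most two levels and that the overlap is $\rho$. Put $\gamma'=\rho/\{20m(m-1)\}$. Every splice whose functions $\alpha_j$ are constant satisfies
\[
\E_\alpha[(p_\alpha/p)^{\gamma'}]\le3\qquad\text{and}\qquad P_\alpha(E)\le3P(E)^{\rho/(20m^2)} .
\]
\end{lemma}

\begin{proof}
Let $S_j$ be the set of arms whose level of component $c(j)$ differs from that of arm $\alpha_j$. All these arms use the same conditional law for $X_j$. Let $\xi_j$ be the ratio of this law to the law used by the splice, with $\xi_j=1$ if $S_j$ is empty. Under $P_\alpha$, the product of the $\xi_j$ over any fixed set of indices has mean one. Also $p_a/p_\alpha=\prod_{j:a\in S_j}\xi_j$.

Fix $b\ne1$, and put
\[
U_b=\prod_{j:\,1\in S_j,\ b\notin S_j}\xi_j,\qquad V_b=\prod_{j:\,b\in S_j,\ 1\notin S_j}\xi_j .
\]
The two index sets are disjoint, so $P_\alpha$ is a splice of the two laws $U_bP_\alpha$ and $V_bP_\alpha$. Since $U_b/V_b=r_1/r_b$, this pair has overlap $x=2\rho/m$. Theorem \ref{th:general}, with two arms and $\gamma=x/20$, gives $\E_\alpha[\{2/(U_b+V_b)\}^\gamma]\le2$. As $U_b\ge x(U_b+V_b)/2$, we obtain
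\[
\E_\alpha U_b^{-\gamma}\le2x^{-x/20}\le4 .
\]

Let $Z_b$ be the product of $\xi_j$ over those $j$ with $1\in S_j$ and $\alpha_j=b$. Then $p_1/p_\alpha=\prod_{b\ne1}Z_b$. Moreover $U_b=Z_bZ_b'$, where $Z_b'$ is another product of the $\xi_j$ and has mean one. By the Cauchy--Schwarz and Jensen inequalities,
\[
\E_\alpha Z_b^{-\gamma/2}\le\{\E_\alpha U_b^{-\gamma}\ \E_\alpha(Z_b')^\gamma\}^{1/2}\le2 .
\]
Since $\gamma'=\gamma/\{2(m-1)\}$, H\"older's inequality yields $\E_\alpha(p_\alpha/p_1)^{\gamma'}\le2$. The first claim follows from $p_1\le mp$ and $m^{\gamma'}\le3/2$. The second follows as in \eqref{eq:holder}.
\end{proof}

\subsection{The lower bounds in Theorem \ref{th:design}}
By linear programming duality for \eqref{eq:lp}, there are real numbers $w_a$ with $\sum_aw_a=\theta_0$ and
\[
\beta_{c,l}=I(l=\ell_c^*)-\sum_{a:\,\ell_c(a)=l}w_a\ge0\qquad\text{for all }c,l .
\]
For each $c$ we have $\sum_l\beta_{c,l}=1-\theta_0$. Comparing the exponent of each factor in \eqref{eq:g} gives, on the common support,
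\begin{equation}\label{eq:factor}
p_*(x)=\prod_ap_a(x)^{w_a}\ \prod_{j=1}^J\prod_lf_j(x_j\mid\bar x_{j-1};l)^{\beta_{c(j),l}} .
\end{equation}
Because $\rho\le r_a\le m$, the first product is at most $Cp(x)^{\theta_0}$, where $C=C(\D,\rho)$. If $\theta_0=1$, the second product equals one and the proof is complete. In that case \eqref{eq:factor} is an identity of the kind used for identification in \cite{BH}.

If $\theta_0<1$, let $R$ be the law whose $j$th conditional mass function is
\[
\sum_l\frac{\beta_{c(j),l}}{1-\theta_0}f_j(\,\cdot\mid\bar x_{j-1};l).
\]
By the weighted inequality of arithmetic and geometric means, the second product in \eqref{eq:factor} is at most $R(x)^{1-\theta_0}$. H\"older's inequality gives
\[
P_*(E)\le CP(E)^{\theta_0}R(E)^{1-\theta_0}.
\]
Every level occurs in some arm, so $R$ is an average of splices with constant $\alpha_j$. Bounding $R(E)$ by Theorem \ref{th:general}, or by Lemma \ref{lem:binary} for binary components, proves both lower bounds.

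\subsection{The upper bound in Theorem \ref{th:design}}
Put $\eta=8\rho$. We may assume $q\eta\le1$, since otherwise the bound exceeds one. Let $u$ attain the minimum in \eqref{eq:lp}. In each of $T$ intervals, expose the individual to the terminal events $c=1,\dots,q$ in turn. Event $c$ belongs to component $c$, and at level $l$ it occurs with conditional probability $1-\exp(-u_{c,l}-\eta)$.

In every arm, an interval is survived with probability $e^{-1-q\eta}$. Given survival to the start of an interval, the probability in arm $a$ of event $c$ during that interval is
\[
\exp\Big\{-\sum_{c'\le c}(u_{c',\ell_{c'}(a)}+\eta)\Big\}\big(e^{u_{c,\ell_c(a)}+\eta}-1\big)\ge e^{-2}\eta\ge\rho .
\]
It is also at most one, so the overlap is at least $\rho$. If $E$ is survival through all $T$ intervals, then
\[
P(E)=e^{-(1+q\eta)T},\qquad P_*(E)=e^{-(\theta_0+q\eta)T}.
\]
Letting $T\to\infty$ in \eqref{eq:theta} gives $\Theta\le\theta_0+q\eta$.\qed

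\section{Proof of the estimation results}\label{app:est}

\subsection{The weighted estimator}
Let $0<\theta<\theta'<\Theta$ with $\theta\le1/2$, and put $\gamma=\theta/(1-\theta)\le1$. By \eqref{eq:theta},
\[
P_*(W>t)\le CP(W>t)^{\theta'}\le C\{P_*(W>t)/t\}^{\theta'} .
\]
Thus $P_*(W>t)\le C't^{-\theta'/(1-\theta')}$. So $\E_*W^\gamma=\E_PW^{1+\gamma}$ is bounded uniformly over trial laws with overlap $\rho$.

For independent centered variables $\xi_i$ and $0\le\gamma\le1$, the inequality of von Bahr and Esseen \cite{BE} states that $\E|\sum_i\xi_i|^{1+\gamma}\le2\sum_i\E|\xi_i|^{1+\gamma}$. The estimator $\hat\nu_W$ is unbiased, and centering increases these moments by a factor of at most four. Hence
\begin{equation}\label{eq:ipw}
\E|\hat\nu_W-\nu|^{1+\gamma}\le8(mn)^{-\gamma}\,\E_*W^\gamma .
\end{equation}
This proves the first claim of Theorem \ref{th:rate}(a).

\subsection{The g-formula estimator}
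We use a discrete form of known bounds involving the Hellinger process; see \cite{KLS}. We include a proof.

\begin{lemma}\label{lem:hell}
Let $S$ and $S'$ be laws with conditional mass functions $s_j$ and $s_j'$, defined at every history. Put $e_j=1-\sum_x\{s_j(x\mid\bar X_{j-1})s_j'(x\mid\bar X_{j-1})\}^{1/2}$ and $h=\sum_je_j$. Then
\[
\E_S\min(1,h)\le10H^2(S,S'),\qquad\sup_E|S(E)-S'(E)|\le18\,\E_S\min(1,\sqrt h).
\]
\end{lemma}

\begin{proof}
Work under $S$, and let $Z_j=\prod_{i\le j}(s_i'/s_i)^{1/2}$. The conditional mean of $Z_j$ is $Z_{j-1}(1-e_j)$, and $Z^2$ is a supermartingale. For any stopping time $\tau\le J$,
\begin{equation}\label{eq:stop}
\E(1-Z_\tau)^2\le2(1-\E Z_\tau)=2\,\E\sum_{j\le\tau}Z_{j-1}e_j\le2H^2(S,S').
\end{equation}
Stopping when $Z$ first falls below $1/2$ shows that this happens with probability at most $8H^2$. If it does not happen, then $h\le2\sum_jZ_{j-1}e_j$, and the latter variable has mean $2H^2$. This proves the first bound.

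For $x\in(0,1)$, let $\tau$ be the smaller of the first $j$ with $|1-Z_j|>x$ and the last $j\le J$ with $\sum_{i\le j}e_i\le x^2$. This is a stopping time because $e_j$ depends only on $\bar X_{j-1}$. For $j\le\tau$ we have $Z_{j-1}\le2$. By \eqref{eq:stop} and Markov's inequality,
\[
S(1-Z_J>x)\le S(h>x^2)+4\,\E\min(1,h/x^2).
\]
Integrating over $x\in(0,1)$ gives $\E(1-Z_J)_+\le9\,\E\min(1,\sqrt h)$. The total variation distance equals $\E(1-Z_J^2)_+$, which is at most $2\,\E(1-Z_J)_+$.
\end{proof}

Let $h_a$ and $h_*$ be the sums in Lemma \ref{lem:hell} for the pairs $(P_a,\hat P_a)$ and $(P_*,\hat P_*)$. Every factor of the target occurs in some arm, so $h_*\le\sum_ah_a$. Put $V=\min(1,\sqrt{h_*})$. Since $p\le p_a/\rho$,
\[
\E_PV^2\le\frac{10m}{\rho}\max_aH^2(P_a,\hat P_a).
\]
Using $V\le1$ and $1/\theta\ge2$, we obtain
\[
|\hat\nu_g-\nu|\le18\,\E_P(WV)\le18(\E_PW^{1+\gamma})^{1-\theta}(\E_PV^2)^\theta .
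\]
This completes the proof of Theorem \ref{th:rate}(a).

\subsection{Lower bounds}
Take a trial law with overlap $\rho$ and an event $E$. Regard its variables as covariates of individuals who remain event-free until a final interval. In that interval, let $Y=0$ under one law and $Y=I(X\in E)$ under another, whatever the treatment. Both laws satisfy \eqref{eq:g} and \eqref{eq:overlap}, and they have the same weight function. Their target risks differ by $P_*(E)$.

The two samples can be coupled to agree unless some participant has a history in $E$. Their total variation distance is therefore at most $mnP(E)$. If $mnP(E)\le1/2$, then Le Cam's two-point argument shows that every estimator has error at least $P_*(E)/2$ with probability at least $1/4$ under one of the laws.

If $\theta>\Theta$, there is a sequence of trial laws and events with $P_*(E)/P(E)^\theta\to\infty$. Along it, $P(E)\to0$. Taking $n=\lfloor1/\{2mP(E)\}\rfloor$ gives $n\to\infty$ and $n^\theta P_*(E)\to\infty$. This proves Theorem \ref{th:rate}(b).

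\subsection{Proof of Corollaries \ref{cor:rootn} and \ref{cor:size}}
If $\theta_0\ge1/2$, Theorem \ref{th:design} gives $\Theta>1/2$ for every $\rho$, and Theorem \ref{th:rate}(a) applies with $\theta=1/2$. If $\theta_0<1/2$, then $\Theta<1/2$ for small $\rho$, and Theorem \ref{th:rate}(b) applies with some $\theta<1/2$. This proves Corollary \ref{cor:rootn}.

Suppose that $\E_*W^\gamma\le3$ for some $\gamma\in(0,1]$. By \eqref{eq:ipw} and Markov's inequality, the error of $\hat\nu_W$ exceeds $0.1$ with probability at most $2400(mn)^{-\gamma}$. Hence $\log N\le11/\gamma$. Theorem \ref{th:general} and Lemma \ref{lem:binary} now give the two upper bounds in Corollary \ref{cor:size}.

For the parallel design, use \eqref{eq:bad} with $\lambda\le1$ and $T=\lfloor1/\lambda\rfloor$. Then $P_*(E)/2\ge1/(2e)>0.1$. The two-point argument rules out every $n\le e^T/(2m)$, so
\[
\log N(\D_m,\rho)\ge1/\lambda-1-\log(2m).
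\]
Theorem \ref{th:parallel}(a) gives the stated order as $\rho\to0$. Theorem \ref{th:parallel}(b), with $\rho'$ decreasing to $\rho$, gives the stated limit as $m\to\infty$.\qed

\end{document}
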